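# Sharp Thresholds for the Clustering Consistency of the Max-Min $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-min $k$-means takes each initial centroid as far as possible from the previous ones and then runs Lloyd's iterations. Zhang (2022) proved that it recovers the true partition of a Gaussian mixture if the centers are more than $4\sigma\sqrt{2\log n}$ apart, whatever the number and the sizes of the clusters. We find the exact constant in dimension $p=o(\log n)$. For arbitrary cluster sizes it is $1+\sqrt5$, from $k=3$ up to about $k=n^{0.075}$, after which it rises to $2+\sqrt2$. Thus, for fixed $k$, the method misses the classical recovery limit $2$ by exactly the golden ratio. For equal sizes and growing dimension, the constant is governed by sphere covering. It rises from $1+\sqrt3$ to $3$ as $k$ grows to $(16/15)^{p/2}$. We also show that the farthest point is not the best choice. If $k=n^{o(1)}$, then the $k$-means++ with its exponent $2$ replaced by $\log n$ needs only $\sqrt6$, even when outliers are present.

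## 1 Introduction

The output of the $k$-means depends on its initial centroids, which we call seeds. A natural strategy is to spread them as widely as possible. Let $D(x)$ be the distance from $x$ to the nearest seed chosen so far. The *max-min $k$-means* draws the first seed uniformly from the data $x_1,\dots,x_n\in\mathbb R^p$ and takes each of the other $k-1$ seeds to be an observation maximizing $D$. It then runs Lloyd's iterations: every observation is assigned to the cell of its nearest centroid, and every centroid moves to the mean of its cell. A centroid with an empty cell stays in place.

Zhang [13] calls a method *clustering consistent* if it returns the true partition with probability tending to one. Let $d$ be the minimum distance between the centers of a Gaussian mixture with covariance $\sigma^2I$, and put
$$\Delta=\frac{d}{\sigma\sqrt{2\log n}}.$$
He proved that the max-min $k$-means is clustering consistent if $\liminf\Delta>4$. The guarantee is unusual in placing no condition on $k$ or on the cluster sizes, so that an outlier may count as a cluster. We ask what separation this method really needs, and what goes wrong below it.

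We make three contributions. The first is the sharp threshold for arbitrary cluster sizes. It shows that, unless $k$ is a power of $n$, the worst case comes from Lloyd's iterations and not from a missed cluster. The second is the sharp threshold for equal sizes, where the worst case does come from a missed cluster. The third is a proof that a randomized seeding of the same cost succeeds strictly below both thresholds when $k=n^{o(1)}$.

Section 2 reviews earlier work. Section 3 states the results for spherical clusters, and Section 4 treats general covariance matrices. Section 5 is a discussion. All proofs are in the Appendix.

## 2 Related Work

In 1985, Gonzalez [9] used the max-min rule to approximate the $k$-center problem. In 2000, Dasgupta and Schulman [7] applied it to a pruned set of candidate centers for Gaussian mixtures. In 2009, Bubeck, Meilă and von Luxburg [5] asked whether centroids stay in the well-separated clusters in which they start, and gave conditions for two univariate Gaussians. In 2016, Lu and Zhou [10] analyzed Lloyd's iterations under a condition of the form $d^2\gtrsim\sigma^2kn/n_{\min}$, where $n_{\min}$ is the smallest cluster size. This excludes very small clusters at separation of order $\sigma\sqrt{\log n}$.

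Zhang's constant $4$ makes every within-cluster distance smaller than every between-cluster distance. The same argument is used for max-min seeding in 2026 by Feng [8, Section 7.6.5]. We know of no smaller constant, and no matching lower bound, for this method.

The information-theoretic limit was found by Ndaoud [11] for two clusters and by Chen and Yang [6] for a bounded or slowly growing number of equal clusters. When $p=o(\log n)$ it is $\Delta=2$.

Sampling seeds with probability proportional to $D^\alpha$ is due to Arthur and Vassilvitskii [1]. Balcan, Dick and White [3] proposed tuning $\alpha$, and Bamas, Nagarajan and Svensson [4] proved approximation guarantees for $\alpha>2$. Those guarantees concern the sum-of-squares criterion and not exact recovery.

Our lower bounds place copies of a pattern far apart. This device was used against the $k$-means++ by Awasthi et al. [2], and it also underlies the random stamps experiment of [13].

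## 3 Main Result

### 3.1 Gaussian Mixture Models

We condition on the labels. The true partition consists of nonempty clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$, and
$$x_i=\mu_r+e_i\quad(i\in C_r),\qquad e_i\overset{iid}{\sim}\mathcal N(0,\sigma^2I_p).$$
All parameters may depend on $n$, and $k$ is known. **Throughout, $p=o(\log n)$.** This implies the dimension condition of [13] when $\Delta$ is of order one. We write w.h.p. for "with probability tending to one".

**Definition 1.** A number $T$ is the *sharp threshold* of a method over a class of model sequences if both of the following hold.

1. The method is clustering consistent on every sequence in the class with $\liminf\Delta>T$.
2. For every $T'<T$, the class contains a sequence with $\Delta\ge T'$ on which, w.h.p., no iteration produces the true partition.

### 3.2 Clustering Consistency

We begin with the iterations alone. The following theorem has no condition on $k$ or on the cluster sizes.

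**Theorem 1.** *Suppose that $\liminf\Delta>1+\sqrt5$. Then w.h.p., for every choice of one observation from each cluster as seeds, the second and all later assignments equal the true partition.*

To interpret the constant, measure lengths in units of $\sigma\sqrt{2\log n}$. A cluster of size $n^a$ then fills a ball of radius $\sqrt a$, although almost all of its points are near the center.

*Example 1.* Put three clusters at $0,\Delta,2\Delta$ on a line, with sizes about $n/2$, $n^{1/5}$ and $n/2$. Up to symmetry, the max-min seeds are near $2\Delta$, $-1$ and $\Delta-1/\sqrt5$, one in each cluster. The last two cells meet at $w=(\Delta-1-1/\sqrt5)/2$, so the middle cell takes about $n^{1-w^2}$ points from the first cluster. These outnumber the middle cluster if $\Delta<1+\sqrt5$. The middle centroid is then drawn into the first cluster and never leaves it.

When there are polynomially many clusters, the seeding itself can become the obstacle. For $\gamma\in[0,1]$, define
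$$T(\gamma)=\max\Big\{1+\sqrt5,\ 2+\sqrt{\gamma_0}+\sqrt{1-\gamma_0}\Big\},\qquad\gamma_0=\min(\gamma,1/2).$$

**Theorem 2.** *Fix sequences $p$ and $k$ with $3\le k\le n/2$ and $\log k/\log n\to\gamma$. Over all centers and cluster sizes, the sharp threshold of the max-min $k$-means is $T(\gamma)$. If $k\ge8$, the failure below the threshold can be made to occur for all $n$ choices of the first seed simultaneously.*

Thus $T(\gamma)=1+\sqrt5\approx3.236$ for $\gamma\le0.075$, and $T(\gamma)=2+\sqrt2\approx3.414$ for $\gamma\ge1/2$. By the last statement, restarts do not lower the threshold.

We say that the sizes are *equal* if $n_r=(1+o(1))n/k$ uniformly in $r$. In this case a cluster can be missed only if the seeds of other clusters surround it, which leads to a covering problem on the sphere.

**Theorem 3.** *Fix sequences $p\to\infty$ and $50\le k=n^{o(1)}$ with $(\log k)/p\to\kappa\in[0,\infty]$. For equal sizes, the sharp threshold of the max-min $k$-means is*
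$$T_{\rm eq}(\kappa)=1+t_*+\sqrt{3+t_*^2},\qquad t_*=\min\Big\{\tfrac14,\sqrt{1-e^{-2\kappa}}\Big\}.$$
*The failure can again be made to occur for all first seeds.*

In particular, $T_{\rm eq}=1+\sqrt3\approx2.732$ for fixed $k\ge 50$, and $T_{\rm eq}=3$ exactly when $\kappa\ge\frac12\log(16/15)$.

### 3.3 A Modified $k$-means Method

Both failures arise because max-min seeds lie on the boundaries of the clusters. We therefore want a rule that finds an outlier but stays near the center of a large cluster. The following member of the family in [1] does both.

**Algorithm 1.**

1. Draw the first seed uniformly from the data.
2. Until there are $k$ seeds, draw the next one with probability proportional to $D(x_i)^{\log n}$.
3. Run Lloyd's iterations.

As for the max-min rule, the seeding takes $O(nkp)$ operations and uses neither $\sigma$ nor $d$.

**Theorem 4.** *If $k=n^{o(1)}$ and $\liminf\Delta>\sqrt6\approx2.449$, then Algorithm 1 is clustering consistent for arbitrary cluster sizes. Its first assignment is already correct w.h.p.*

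## 4 Extension

Now let each cluster have its own covariance matrix $\Sigma_r$. Define $\Delta$ with $\sigma^2$ equal to the largest eigenvalue among these matrices.

**Corollary 1.** *Theorems 1 and 2 remain true in this model. For equal sizes and $10\le k=n^{o(1)}$, the sharp threshold of the max-min $k$-means is $3$, for every sequence $p=o(\log n)$.*

## 5 Discussion

The max-min rule serves to place one seed in each cluster, but the position of the seed inside the cluster also matters. A boundary seed can hide a neighboring cluster, or it can let a small cluster capture the tail of a large one. Theorem 4 shows that a less extreme rule reduces both effects and still finds outliers.

Our thresholds are asymptotic and worst-case over the centers, so a particular configuration may need less. We do not claim that $\sqrt6$ is sharp for Algorithm 1. We have not determined the threshold for equal spherical clusters in a fixed small dimension or with polynomially many clusters.

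## Appendix: Proofs

Rescale so that $\sigma^2=1/(2\log n)$ and $d=\Delta$. Let $\xi$ be a centered Gaussian vector of dimension at most $2p$ with covariance at most $\sigma^2I$. Chernoff's bound gives $\Pr(\|\xi\|\ge u)\le\theta^{-p}n^{-(1-\theta)u^2}$ for $0<\theta<1$. Hence, for fixed $u$,
$$\Pr(\|\xi\|\ge u)\le n^{-u^2+o(1)}.\tag{1}$$
In particular, we may assume that $\max_i\|e_i\|\le1+o(1)$. Shifting the density and applying Jensen's inequality gives
$$\Pr(\|e_i-y\|\le\eta)\ge n^{-\|y\|^2}\Pr(\|e_i\|\le\eta)\ge\tfrac12n^{-\|y\|^2}\tag{2}$$
for large $n$, if $\eta>0$ is fixed or tends to zero slowly enough. Finally, if $j\in C_s$ is at least as close to a centroid $c_r$ as to $c_s$, then
$$\|\mu_r-\mu_s\|\le\|c_r-\mu_r\|+\|c_s-\mu_s\|+2\|e_j\|.\tag{3}$$

**Lemma 1.** *For any prescribed $n^{o(1)}$ clusters, there is $\eta_n\to0$ such that w.h.p. each of them satisfies the following.*

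*(i) For all $u\in[0,2]$, at most $n_rn^{-u^2+\eta_n}$ points have $\|e_i\|\ge u$.*

*(ii) For all $y$ with $n_rn^{-\|y\|^2}\ge n^{\eta_n}$, at least $n_rn^{-\|y\|^2}/4$ points have $\|e_i-y\|\le\eta_n$.*

*(iii) Some point has $\|e_i\|\le\eta_n$.*

**Proof.** It suffices to treat a fixed $\eta$. Part (i) follows from (1) and Markov's inequality on a finite grid of values of $u$. Part (iii) follows from (1).

For (ii), take an $\eta/4$-net of the unit ball that contains $0$ and has $e^{O(p)}=n^{o(1)}$ points. Every relevant $y$ has a net point $y'$ with $\|y'\|\le\|y\|$ and $\|y-y'\|\le\eta/2$. By (2), the number of $e_i$ within $\eta/2$ of $y'$ is binomial with mean at least $n_rn^{-\|y\|^2}/2\ge n^\eta/2$. It is below half its mean with probability at most $\exp(-n^\eta/16)$. A union bound finishes the proof. ∎

Thus a cluster of size $n^{a+o(1)}$ is within Hausdorff distance $o(1)$ of the ball of radius $\sqrt a$ about its center. We say that it *fills* this ball.

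**Lemma 2.** *Let $C$ be a cluster of size $n^{1-o(1)}$ and center $\mu$ satisfying Lemma 1, and fix $0<w<w'<1$. Suppose that two distinct centroids have their midpoint within $w$ of $\mu$. Suppose also that the union of their cells lies within $10$ of $\mu$, contains all points of $C$ with $\|e_i\|\le w'$, and contains at most $n^{1-w'^2+o(1)}$ points of other clusters.*

*Then both cells meet $C$, and the updated centroids are distinct. One is within $o(1)$ of $\mu$ and the other is within $w+o(1)$, uniformly over all such pairs.*

**Proof.** The two open half-spaces bounded by the bisector are at distance $0$ and at most $w$ from $\mu$. A half-space at distance $h\le w$ contains a ball of radius $\eta_n$ centered within $h+2\eta_n$ of $\mu$. Its cell therefore has at least $n^{1-h^2-o(1)}$ points of $C$. For fixed $\eta\in(0,w'-w)$, at most $n^{1-(h+\eta)^2+o(1)}$ points of the cell are farther than $h+\eta$ from $\mu$. So the mean is within $h+\eta+o(1)$ of $\mu$. It also lies strictly on its own side of the bisector. ∎

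**Proof of Theorem 1.** Fix $\delta\in(0,0.1)$ with $\Delta\ge(1+\sqrt5)(1+2\delta)$ for large $n$. Call two distinct clusters *neighbors* if their centers are within $5$. By comparing volumes, each cluster has at most $6^p=n^{o(1)}$ neighbors.

Suppose that $\|c_r-\mu_r\|\le1+2\delta$ for all $r$, and that $j\in C_s$ is assigned to $c_r$ with $r\ne s$. By (3), the two clusters are neighbors and $\|c_r-\mu_r\|+2\|e_j\|\ge\sqrt5(1+2\delta)$. The Cauchy–Schwarz inequality gives
$$\|c_r-\mu_r\|^2+\|e_j\|^2\ge(1+2\delta)^2.\tag{4}$$

Let $W_r$ count the pairs $(i,j)$ with $i\in C_r$, with $j$ in a neighbor of $C_r$, and with $\|e_i\|^2+\|e_j\|^2\ge(1+\delta)^2$. By (1),
$$\mathrm E\sum_r\frac{W_r}{n_r}\le6^p\,n\cdot n^{-(1+\delta)^2+o(1)}\le n^{-2\delta+o(1)}.$$
Hence w.h.p. $W_r\le n^{-\delta}n_r$ for all $r$.

Take any one seed from each cluster. If $j\in C_s$ is first assigned to the seed $x_i$ of another cluster $C_r$, then by (4) the pair $(i,j)$ is counted in $W_r$ and $(j,i)$ is counted in $W_s$. So the $r$th cell gains at most $W_r$ points and loses at most $W_r$ points. All of these lie within $7$ of $\mu_r$. The updated centroid is therefore $\mu_r+\bar e_r+O(n^{-\delta})$, where $\bar e_r$ is the mean noise of $C_r$.

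By (1) and a union bound over at most $6^pn$ pairs, w.h.p. $\|\bar e_r\|^2+\|e_j\|^2\le(1+\delta)^2$ whenever $j$ lies in a neighbor of $C_r$. Also $\|\bar e_r\|\le1+o(1)$. Thus (4) is impossible in the second assignment, which is therefore correct. The centroids then equal $\mu_r+\bar e_r$, and the same argument applies to all later assignments. ∎

**Separated groups.** The lower bounds use the following arrangement. Fix a unit vector $\zeta$ and put $L=\log n$. A *group* is a set of clusters within $O(L)$ of the origin and within $O(1)$ of the axis $\mathbb R\zeta$. We translate the $j$th group by $3^jn\zeta$.

Every group then receives a seed before any group receives two, and its later seeds follow the max-min rule within the group. Centroids remain in the convex hulls of their groups. Hence **recovery is possible only if every group receives exactly as many seeds as it has clusters**, and we may assume this when proving failure.

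The distances from one group to the others differ by at least $n$. So, when a group is first seeded, one earlier seed is nearest to all of its points. Unless the group contains the very first seed, it is therefore entered at a point whose $\zeta$-coordinate is extreme up to $o(1)$.

A *bracketed pair* $(P,Q)$ is a group of four clusters. The centers of $P$ and $Q$ lie on the axis at a fixed distance $\Delta>2$. Let $q$ be the point of the ball of $P$ nearest to $Q$. The other two clusters, the brackets, are singletons centered at $q\pm L\zeta$. Suppose that $P$ fills its ball, that the brackets have noise $o(1)$, and that the very first seed is in another group. Then the brackets are seeded first. After that, $D(x)=L-|\langle x-q,\zeta\rangle|+o(1)$ on $P\cup Q$, so the third seed is $q+o(1)$.

**Proof of Theorem 2.** *Sufficiency.* Fix an index $i_r$ in each cluster and a small $\delta>0$. By (1), w.h.p.
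$$\|e_{i_r}\|^2\le\gamma+\delta,\qquad\|e_{i_r}\|^2+\|e_j\|^2\le1+\delta$$
for all $r$ and all $j$ in neighbors of $C_r$. The maximum of $a+b$ subject to $a^2\le\gamma$ and $a^2+b^2\le1$ is $\sqrt{\gamma_0}+\sqrt{1-\gamma_0}$.

Hence, if $\liminf\Delta>2+\sqrt{\gamma_0}+\sqrt{1-\gamma_0}$ and $\delta$ is small, then $x_{i_r}$ is farther than $2+\delta$ from all points of neighboring clusters. It is at least $3-o(1)$ from the points of the remaining clusters. Every cluster has diameter at most $2+o(1)$, so each new seed falls in an unseeded cluster. Theorem 1 now applies.

*Necessity of $1+\sqrt5$.* This is needed only when $\gamma<1/2$. Fix $3<\Delta<1+\sqrt5$ and put $b=1/\sqrt5$. One group consists of clusters at $0$, $\Delta\zeta$ and $2\Delta\zeta$. The middle one has $\lfloor n^{1/5}\rfloor$ points, and the outer ones have $(1+o(1))n/2$ each. The other $k-3$ clusters are singletons in separate groups.

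W.h.p. the first seed is within $o(1)$ of an outer center, say $2\Delta\zeta$. The next seed in the group is $-\zeta+o(1)$. On the middle ball, the distance to $2\Delta\zeta$ has its unique maximum $\Delta+b$ at $(\Delta-b)\zeta$. That point is at distance $\Delta+1-b>\Delta+b$ from $-\zeta$. So the third seed is $(\Delta-b)\zeta+o(1)$.

Choose $w$ with $(\Delta-b-1)/2<w<w'=2/\sqrt5$. Since $1-w'^2=1/5$, Lemma 2 applies to the last two seeds and the cluster at $0$. After the update, both centroids are within $1$ of the origin and their midpoint is within $w/2+o(1)$. The remaining cell consists of the third cluster and at most $n^{1/5}$ other points, so its centroid is $2\Delta\zeta+o(1)$. The hypotheses of Lemma 2 thus hold again. By induction, every assignment splits the cluster at $0$.

If $k\ge8$, use instead two bracketed pairs with $|P|=\lfloor n^{1/5}\rfloor$ and $|Q|=(1+o(1))n/2$, together with $k-8$ singletons. One pair does not contain the first seed. Its third seed is the near tip of $P$, and its fourth is the far tip of $Q$. The same induction applies.

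*Necessity of $2+\sqrt{\gamma_0}+\sqrt{1-\gamma_0}$.* This is needed only when $\gamma>0$. Fix
$$0<g<\gamma_0,\qquad a=\sqrt{1-g},\qquad0<v<\sqrt g,\qquad2<\Delta<2+a+v.$$
Take $\lfloor n^g\rfloor$ bracketed pairs with $|P|=\lfloor n^{1-g}/4\rfloor$ and $|Q|=1$. Add $k-4\lfloor n^g\rfloor-2$ singletons, and divide the remaining points equally between two large clusters. Each added cluster is its own group. Since $k\le n/2$, the large clusters have size of order $n$.

Call a pair *special* if $P$ fills its ball, the brackets have noise $o(1)$, and the point of $Q$ is displaced by $v$ toward $P$, up to $o(1)$. By Lemma 1 and (2), the pairs are special independently with probability at least $n^{-v^2}/3$. So w.h.p. at least two are special.

Whatever the first seed, some special pair and some large cluster do not contain it. After three seeds, the pair has
$$D\le\max(2a,\Delta-a-v)+o(1),$$
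which is bounded away from $2$. The large cluster is entered at a tip, so it has a point with $D=2-o(1)$ for as long as it has only one seed. It therefore receives a second seed before the pair receives a fourth, and recovery fails. Let $g\uparrow\gamma_0$ and $v\uparrow\sqrt g$. ∎

**Proof of Theorem 3.** We use the standard cap estimate [12]: for fixed $t\in(0,1)$, a fixed unit vector $y$, and $\omega$ uniform on the unit sphere,
$$\Pr(\langle\omega,y\rangle\ge t)=(1-t^2)^{p/2+o(p)}.\tag{5}$$
Put $\ell_*=t_*+\sqrt{3+t_*^2}\in[\sqrt3,2]$, so that $1+\ell_*^2-2t_*\ell_*=4$. W.h.p. all clusters fill unit balls.

*Sufficiency.* Let $\mu$ be the center of an unseeded cluster. Every seed is at least $\Delta-1-o(1)$ from $\mu$. If $t_*=1/4$, then $D(\mu)$ exceeds $2$ by a constant.

Otherwise, take $t$ slightly larger than $t_*$. By (5) and a union bound, some unit vector $\omega$ satisfies $\langle\omega,s-\mu\rangle\le t\|s-\mu\|$ for every seed $s$. Then
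$$D(\mu+\omega)^2\ge1+(\Delta-1)^2-2t(\Delta-1)-o(1),$$
which exceeds $4$ by a constant. In both cases the next seed is in an unseeded cluster.

By (3), a point misassigned in the first step has $\|e_j\|>0.3$. There are at most $n^{0.91+o(1)}$ such points, and each is within $2+o(1)$ of the seed to which it is assigned. The updated centroids are therefore $\mu_r+o(1)$. By (3), all later assignments are correct.

*Necessity.* We surround one cluster by a shell of others, and use auxiliary clusters to make every seed of the shell face inward.

*Step 1: constants.* Put $\tau=1.44\,t_*\le0.36$. The function
$$f(\ell)=2\ell^2-1.44\,\ell(\ell^2-3)-4-(3-\ell)^2$$
is concave on $[\sqrt3,2]$, with $f(\sqrt3)=6\sqrt3-10>0$ and $f(2)=0.12$. So $f(\ell_*)>0$. Since $2t_*\ell_*=\ell_*^2-3$, we can take $1.7<\ell'<\ell<\ell_*$, arbitrarily close to $\ell_*$, with
$$\rho^2:=4+(3-\ell)^2<2(1-\tau)\ell'^2.\tag{6}$$
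Choose $t$ with $1+\ell^2-2t\ell<4$, where $t=0$ if $\kappa=0$ and $0<t<t_*$ otherwise.

*Step 2: frames.* A *frame* consists of orthonormal vectors $\nu_i,\nu_i'\perp\zeta$ and a tilt $s_i$ with $|s_i|\le0.28\,t_*\le0.07$. Put $\omega_i=\sqrt{1-s_i^2}\,\nu_i+s_i\zeta$. In frame $i$, write $(x,y,z)$ for $x\omega_i+y\nu_i'+z\zeta$. Its squared norm is $x^2+y^2+z^2+2s_ixz$.

We need $M$ frames, with $18M+14\le k$, having two properties.

- **(F1)** Every unit vector $u$ with $|\langle u,\zeta\rangle|\le0.28$ has $\langle u,\omega_i\rangle\ge t$ for some $i$.
- **(F2)** Points $(x,y,z)$ and $(x',y',z')$ in different frames, with $x,x'\ge0$, are at squared distance at least $2(1-\tau)\min(x^2+y^2,x'^2+y'^2)$.

If $\kappa=0$, take the two untilted frames $(\nu,\nu')$ and $(-\nu,\nu'')$, with $\nu,\nu',\nu''$ orthonormal.

If $\kappa>0$, fix $t<t'<t''<t_*$ and let $M=\lceil(1-t''^2)^{-p/2}\rceil=o(k)$. Draw the orthonormal pairs and the tilts independently and uniformly. Write $u=\sqrt{1-z^2}\,\bar u+z\zeta$ with $\bar u\perp\zeta$ and $|z|\le0.28$. If $\langle\bar u,\nu_i\rangle\ge t'$ and $s_i=t'z$, then
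$$\langle u,\omega_i\rangle\ge t'(1-z^2)+t'z^2=t'.$$
The inner product stays above $(t+t')/2$ for $s_i$ in an interval of fixed length about $t'z$. By (5), the probability that no frame achieves this is at most $\exp(-e^{cp})$ for some $c>0$. A net of size $e^{O(p)}$ gives (F1) w.h.p.

Next, $M^2(1-2t''^2)^{p/2+o(p)}\to0$. Apply (5) to a fixed finite net on the unit circle of each plane $\mathrm{span}(\nu_i,\nu_i')$. W.h.p., unit vectors in different planes have inner product at most $\sqrt2\,t_*$. Projecting onto $\zeta^\perp$ gives (F2), because $(1-\sqrt2\,t_*)(1-s_i^2)\ge1-\tau$. Fix frames with both properties, and note that $\sqrt{2(1-\tau)}>1.13$.

*Step 3: the group.* The group has a *central* cluster at $0$, two clusters at $(0,0,2\pm L)$, and one cluster for each *target* in the table. Targets on the axis occur once, and the others occur in every frame. The *reach* of a target is its distance to its parents.

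| Row | Targets | Parents | Reach |
|---|---|---|---|
| 0 | $o=(0,0,2)$ | none | none |
| 1 | $(0,0,-11.4)$, $(12.1,0,-2)$, $(3,\pm12.05,0)$ | $o$ | in $[12.4,13.4]$ |
| 2 | $(0,0,-5.3)$, $(6,0,-2)$, $(3,\pm5.95,0)$ | the corresponding target of row 1 | $6.1$ |
| 3 | $(3,\pm2,0)$ | $(3,\pm5.95,0)$, same sign | $3.95$ |
| 4 | $(0,0,-\ell')$ | $(0,0,-5.3)$ | $5.3-\ell'$ |
| 5 | $(\ell,0,0)$ | both of $(3,\pm2,0)$ | $\rho$ |

In rows 1–4, the cluster center is the target moved one unit toward its parent. The center is $(0,0,3)$ in row 0 and $(\ell+1,0,0)$ in row 5.

The group has $9M+7$ clusters. Off-axis centers in different frames are more than $1.13\times2.7>3$ apart. The table then shows that the minimum distance is $\Delta=1+\ell'$, between the central cluster and row 4. We use two copies of the group, and make each remaining cluster its own group. Consider a copy that does not contain the first seed.

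*Step 4: three geometric facts.* We use the inequality
$$\min_\pm\|x-(m\pm a)\|^2\le\|x-m\|^2+\|a\|^2.\tag{7}$$

(a) *On a ball of rows 1–5, the distance to the set of parents is at most the reach, with near equality only near the target.* In rows 1–4, the target is the point of the ball farthest from the parent. In row 5, apply (7) with $m=(3,0,0)$. The target is the point of the ball farthest from $m$.

(b) *The distance from a target to any other target of the same or an earlier row, except its parents, exceeds its reach by a constant.* By direct calculation within a frame, and by (F2) across frames, these distances are at least $13.6$, $6.6$, $4$ and $3.7$ in rows 1, 2, 3 and 4 respectively. In row 5 their squares are at least $2(1-\tau)\ell'^2$, and (6) applies.

(c) *For $j=1,\dots,5$, on the central ball and on the balls of rows after $j$, the distance to the targets of rows before $j$ is smaller than every reach of row $j$ by a constant.* We check the five cases.

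- For $j=1$ and $j=2$, these balls are within $10$ and $6$ of $o$ respectively.
- For $j=3$, the central ball is within $3$ of $o$, and the ball of row 4 is within $3.6$ of its parent. The point $(3,0,0)$ is the midpoint of $o$ and $(6,0,-2)$. So (7) bounds the squared distance on row 5 by $1.3^2+13.84<3.95^2$.
- For $j=4$, the distance is at most $\max(3,\rho)=3$, while the reach exceeds $3.3$.
- For $j=5$, the targets of rows 0 and 4 give the bound $\sqrt5<\rho$ on the central ball.

*Step 5: the seeds.* The first two seeds of the group are $(0,0,2\pm(L+1))+o(1)$. On the other clusters we then have $D(x)=L+1-|\langle x,\zeta\rangle-2|+o(1)$. The ball of row 0 meets height $2$ only at $o$, and the remaining balls lie below height $1.4$. So the next seed is within $o(1)$ of $o$.

Suppose that the rows before $j$, and part of row $j$, have been seeded within $o(1)$ of their targets. By (b), $D$ equals the reach, up to $o(1)$, at each remaining target of row $j$. Seeded clusters have $D\le2+o(1)$. By (c), the next seed is in an unseeded cluster of row $j$, and by (a) it is within $o(1)$ of the target. The margin in (b) prevents errors from accumulating within a row, and there are only five such rows. Thus all targets are seeded before the central cluster.

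At this stage, $D$ is bounded below $2$ by a constant on the central ball. To see this, write a point as $\lambda u$ with $\|u\|=1$ and $0\le\lambda\le1$, and omit $o(1)$ terms. If $|\langle u,\zeta\rangle|\le0.28$, then (F1) gives
$$D^2\le\lambda^2+\ell^2-2\lambda t\ell\le\max(\ell^2,\,1+\ell^2-2t\ell)<4.$$
Otherwise, rows 0 and 4 give $D^2\le4+\lambda^2-1.12\lambda\le4-0.12\lambda$. For small $\lambda$, use $D\le\ell+\lambda$ instead.

The same holds on the ball of row 4, because the point opposite its target is within $1.6$ of its parent. On the other hand, the clusters at $(0,0,2\pm L)$ have points with $D=2-o(1)$. So the last seed of the group falls in a cluster $C^*$ that is neither central nor in row 4. It is at distance $2-o(1)$ from the earlier seed of $C^*$, so their midpoint is within $o(1)$ of the center of $C^*$.

*Step 6: the iterations.* Attach each centroid to the cluster of its seed. Attach the centroid of row 4 to the central cluster as well. Put $\epsilon=(\ell-\ell')/3<0.1$. We claim that the following hold at every assignment.

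- Every point with $\|e_i\|\le\epsilon$ goes to a centroid attached to its cluster.
- The midpoint of the two centroids of $C^*$ is within $\epsilon/2$ of its center.
- Every point is within $3$ of some centroid.

These hold initially. Up to $o(1)$, the origin is at distance $\ell'$ from the seed of row 4 and at least $\ell$ from the other seeds. Every other center is at distance $1$ from its own seeds and at least $\ell'$ from the rest.

Assume that they hold at one assignment. Only $n^{1-\epsilon^2+o(1)}$ points have $\|e_i\|>\epsilon$. Since the sizes are equal, the shared centroid moves to within $o(1)$ of the midpoint of its two centers. Lemma 2, with $w=\epsilon/2$ and $w'=\epsilon$, applies to $C^*$. Every other centroid moves to within $o(1)$ of its center.

Now the two merged centers are at distance $\Delta/2+o(1)$ from their shared centroid and at least $\Delta-\epsilon$ from all others. Every other center is within $\epsilon$ of its own centroids and at least $\Delta/2-o(1)$ from all others. The three statements therefore hold again.

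Hence every assignment merges parts of two clusters. Letting $\ell'\uparrow\ell_*$ completes the proof. ∎

**Proof of Theorem 4.** Choose $u\in(\sqrt{3/2}-1,\,1/4)$ with $\liminf\Delta>2+2u$. Then $2u>1/(2+u)$. Work on the event of Lemma 1. Call the current seeds *good* if they lie in distinct clusters and have noise of norm at most $u$. The first seed is good w.h.p. We show that each further draw destroys this property with probability at most a fixed negative power of $n$.

The weight of an observation $x$ is $n^{\log D(x)}$. An unseeded cluster has $D(\mu_r)\ge2+u$, so by Lemma 1(iii) the total weight is at least $n^{\log2}$. In a seeded cluster,
$$\log D(x_i)\le\log(1/4+\|e_i\|)\le\|e_i\|-3/4.$$
Since $\max_w(1-w^2+w-3/4)=1/2$, Lemma 1(i) bounds the weight of all seeded clusters by $n^{1/2+o(1)}$. As $1/2<\log2$, a repeated cluster has polynomially small probability.

For an unseeded cluster, put $\phi(y)=\log D(\mu_r+y)-\|y\|^2$. There is a constant $c>0$ such that every $y$ with $u\le\|y\|\le1.1$ has a point $y'$ with
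$$\|y'\|^2\le\|y\|^2-c,\qquad\phi(y')\ge\phi(y)+c.\tag{8}$$
Indeed, if $D(\mu_r+y)\le2+u$, take $y'=0$. Otherwise, move $y$ a small fixed distance $s$ toward $0$. Then $\|y\|^2$ falls by at least $2us-s^2$, while $\log D$ falls by at most $s/(2+u-s)$, which is smaller.

Put $\eta=\min(c/8,0.1)$. Take a maximal $\eta$-separated subset of the noise vectors of $C_r$ with norm above $u$. It has $n^{o(1)}$ members. Let $y$ be one of them. The function $\log D$ is $1$-Lipschitz within $1.2$ of $\mu_r$. By Lemma 1(i), the observations within $\eta$ of $\mu_r+y$ have total weight at most $n_rn^{\phi(y)+4\eta}$.

Because $y$ was observed, Lemma 1(i) also gives $n_rn^{-\|y\|^2}\ge n^{-o(1)}$. By (8), Lemma 1(ii) then applies at $y'$, and the observations near $\mu_r+y'$ have weight at least $n_rn^{\phi(y)+c-o(1)}$. Summing over $y$ and $r$, the probability of a seed with noise above $u$ in an unseeded cluster is at most $n^{-c/2+o(1)}$.

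There are $n^{o(1)}$ draws, so w.h.p. all seeds are good. By (3), a misassignment would require $\Delta\le2+2u+o(1)$. The first assignment is therefore correct. By (1), the updated centroids are $\mu_r+o(1)$, so it stays correct. ∎

**Proof of Corollary 1.** The proofs of Theorem 1 and of sufficiency in Theorem 2 use the noise only through (1), which holds when $\Sigma_r\preceq\sigma^2I$. The spherical counterexamples remain in the class.

For equal sizes and $\liminf\Delta>3$, the seeding argument of Theorem 2 with $\gamma=0$ gives one seed per cluster. The analysis of the iterations in the sufficiency part of Theorem 3 also uses only (1), so it gives consistency.

For necessity, fix $a<1$ and $2<\Delta<2+a$. Take two bracketed pairs in which $P$ has covariance $a^2\sigma^2I$, while $Q$ and the brackets are full-sized clusters with covariance $\sigma^2I/n$. Make the other $k-8\ge2$ clusters separate groups with covariance $\sigma^2I$. The last argument in the proof of Theorem 2 applies with $v=0$. Let $a\uparrow1$. ∎
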